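# The Budget Threshold for Defending Elections with Imperfect Immunization

Claude

*Autonomous unpublished manuscript*

## Abstract

Countermeasures against misinformation rarely work with certainty. We study what this implies for the election defense game of Wilder and Vorobeychik, whose algorithm for overlapping audiences enlarges the defender's budget by a factor logarithmic in the number $n$ of voters. We show that if no single channel immunizes a voter with probability above $q<1$, then the constant factor
$$\alpha^*(q)=\frac1q\ln\frac1{1-q}$$
suffices to come within $\frac e{e-1}+\epsilon$ times the optimal loss. This factor is a sharp computational threshold. For every budget factor between $1$ and $\alpha^*(q)$ we determine an explicit exponent $\kappa>0$ such that ratio $O(n^\kappa)$ is achievable in polynomial time, while every smaller exponent is NP-hard. The results extend to uncertain voter preferences. Our reduction also determines the approximation threshold of set multicover with logarithmic demands.

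## 1 Introduction

A platform that wants to protect an election from fabricated stories can monitor only some of the channels that carry them. Wilder and Vorobeychik (2019) model this as a zero-sum game. An attacker advertises on a few channels, a defender protects $k_d$ channels, and each protected channel immunizes each member of its audience with some probability. The defender's loss is the expected number of voters who are swayed.

For overlapping audiences, they achieve loss $2\tau+\epsilon$, where $\tau$ is the value of the game, by protecting about $\ln(n/\epsilon)\,k_d$ channels. For an electorate of millions, this is more than ten times the budget. Yet their experiments find nearly optimal strategies with no extra budget. One parameter separates their theory from their experiments: their hardness proof uses channels that immunize with probability $1$, while their test instances use probabilities of at most $0.2$.

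This suggests a question: *how much extra budget does an efficient defender need when immunization is imperfect?* We answer it exactly.

1. **Above the threshold.** If all immunization probabilities are at most $q$, then $\lceil\alpha^*(q)k_d\rceil$ channels suffice for loss $(\frac e{e-1}+\epsilon)\tau$. The algorithm is deterministic and has no additive error. When both players' probabilities are at most $0.2$, as in the experiments just mentioned, it uses $\lceil1.116\,k_d\rceil$ channels and loses at most $1.104\,\tau$, whatever the number of voters.

2. **Below the threshold.** For each budget factor $1<\alpha<\alpha^*(q)$, we achieve ratio $O(n^{\kappa})$ for an explicit $\kappa=\kappa(q,\alpha)>0$, and we prove that this exponent is optimal unless P = NP. We also find the optimal power-law guarantee relative to the undefended loss. That guarantee applies even with no extra budget.

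3. **Uncertain preferences.** The threshold and the exponents are unchanged under stochastic and asymmetric uncertainty, and in the auxiliary game that Wilder and Vorobeychik use for adversarial uncertainty.

The main technical step is the lower bound. It shows that the lower tail produced by Poisson rounding, including its exact large-deviation rate, is NP-hard to avoid.

## 2 Problem Formulation

There are $n$ voters $v$ and $m$ channels $u$. An attack on $u$ sways $v$ with probability $p_{uv}$, and protecting $u$ immunizes $v$ with probability $q_{uv}$. The weight $\theta_v\in[0,1]$ records whether $v$ initially opposes the attacker's candidate. For a set $S$ of channels, put
$$s_v(S)=\prod_{u\in S}(1-q_{uv}),\qquad r_v(S)=1-\prod_{u\in S}(1-p_{uv}).$$
If the defender protects $S_d$ and the attacker chooses $S_a$, the attacker receives
$$f(S_d,S_a)=\sum_v\theta_v\,s_v(S_d)\,r_v(S_a).$$

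The budgets $k_d,k_a$ are positive integers. The *loss* of a distribution $\sigma$ over protected sets is
$$\mathcal L(\sigma)=\max_{|S_a|\le k_a}\ \mathbb E_{S_d\sim\sigma}\,f(S_d,S_a).$$
An *$\alpha$-defense* is a distribution over sets of at most $\lceil\alpha k_d\rceil$ channels. The value $\tau$ is the least loss of a $1$-defense, and $\tau_0\le n$ is the loss when nothing is protected. Approximation ratios are always measured against $\tau$. Algorithms output a distribution as an explicit list.

Throughout, $0<p\le1$ and $0<q<1$ are upper bounds on all $p_{uv}$ and all $q_{uv}$. Our results are expressed through the function
$$h(t)=\frac{t}{1-e^{-t}},\qquad h(0)=1,$$
which increases from $1$ to $\infty$ and satisfies $h(t)\le1+t$. Let $c=\ln\frac1{1-q}$, so that $\alpha^*(q)=h(c)$. For $1<\alpha<\alpha^*(q)$, let $c_\alpha\in(0,c)$ solve $h(c_\alpha)=\alpha$, and define
$$\kappa(q,\alpha)=\frac{c}{c_\alpha}-1.$$

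| $q$ | $\alpha^*(q)$ | $\kappa$ at $\alpha=1.1$ | $\kappa$ at $\alpha=1.5$ | $\kappa$ at $\alpha=2$ |
|---|---|---|---|---|
| 0.2 | 1.116 | 0.15 | 0 | 0 |
| 0.5 | 1.386 | 2.58 | 0 | 0 |
| 0.9 | 2.558 | 10.9 | 1.63 | 0.44 |
| 0.99 | 4.652 | 22.8 | 4.27 | 1.89 |

*Table 1: Thresholds and optimal exponents, rounded. An entry $0$ means that a constant ratio is achievable.*

## 3 Related Work

Two lines of work are relevant. The first concerns games with submodular structure. Wilder and Vorobeychik (2019) prove APX-hardness and the bicriteria bound quoted above, and we know of no sublogarithmic budget bound for their game. A stronger online learner for the attacker, such as that of Streeter and Golovin (2008), improves their factor $2$ to $\frac e{e-1}$. It does not affect the logarithm, which comes from the defender's greedy response. The same logarithm arises in greedy supermodular minimization (Boutsidis, Liberty, and Sviridenko 2015). Adibi, Mokhtari, and Hassani (2022) obtain ratio $\frac e{e-1}$ for convex–submodular minimax problems. Their minimizer has a continuous action, so no rounding is needed.

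The second line concerns covering. Dudycz et al. (2020) and Barman, Fawzi, and Fermé (2021) determine the approximability of *maximizing* concave coverage. For coverage with success probability $p$ the answer is $1/h(p)$, and this constant reappears on the attacker's side of our analysis. Such guarantees give no ratio for the mass left *uncovered*, which is what our defender minimizes. Goel, Guha, and Munagala (2010) relate a minimization objective of this kind to covering integer programs and deduce strong inapproximability at the original budget. For covering integer programs, scaling followed by randomized rounding is classical (Raghavan and Thompson 1987). The expression $\frac1q\ln\frac1{1-q}$ arises in the associated Chernoff calculation, and Chen, Harris, and Srinivasan (2016) use it explicitly as a condition on a tuning parameter. Our Lemma 3 is a version of that calculation. We show that it governs the whole game and that no efficient algorithm improves on it.

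Our reduction starts from Feige's (1998) coverage instances, in the form given by Ezra, Feldman, and Schlesinger (2024). It uses a sparsified product, in the spirit of Berman and Schnitger (1992), and the change of measure from Cramér's theorem. It is derandomized by a greedy hitting set, as in Naor, Schulman, and Srinivasan (1995).

## 4 Budgets above the threshold

We describe the defender by the marginal probability of protecting each channel. There are two challenges: finding good marginals, and realizing them by a distribution that protects every voter as well as the marginals promise. All proofs are in the appendices.

For the first challenge, let $\mathcal Z$ and $\mathcal X$ be the sets of vectors in $[0,1]^m$ with sum at most $k_d$ and $k_a$, respectively. Define
$$\hat s_v(z)=\prod_u(1-q_{uv})^{z_u},\qquad \hat r_v(x)=1-\exp\Big(-\sum_up_{uv}x_u\Big),$$
$$H(z,x)=\sum_v\theta_v\,\hat s_v(z)\,\hat r_v(x),\qquad \Phi(z)=\max_{x\in\mathcal X}H(z,x).$$
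The first relaxation is familiar from target assignment (Manne 1958), and the second from Poisson rounding (Dughmi, Roughgarden, and Yan 2011). Together they make $H$ log-convex in $z$ and concave in $x$.

**Lemma 1.**

1. *$\min_{\mathcal Z}\Phi\le\tau$.*
2. *For all $z\in\mathcal Z$ and $|S_a|\le k_a$, we have $\sum_v\theta_v\hat s_v(z)r_v(S_a)\le h(p)\Phi(z)$.*
3. *A point $z\in\mathcal Z$ with $\Phi(z)\le(1+\epsilon)\min_{\mathcal Z}\Phi$ can be found in time polynomial in the input size, $c$ and $1/\epsilon$.*

For the second challenge, we use pipage rounding (Ageev and Sviridenko 2004; Srinivasan 2001), keeping the support small in the manner of Koller and Megiddo (1994).

**Lemma 2.** *Given rational $y\in[0,1]^m$ and $a\in[0,1]^{m\times n}$, one can compute in polynomial time a distribution over at most $n+1$ sets $S$, each of size at most $\lceil\sum_uy_u\rceil$, such that for every $v$,*
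$$\mathbb E\prod_{u\in S}(1-a_{uv})\le\prod_u(1-a_{uv}y_u).$$

Rounding $z$ itself is not enough. A voter's expected vulnerability can be dominated by rare outcomes in which few of her channels are protected. Algorithm 1 compensates by scaling $z$ first. Its parameter $\lambda$ equals $1$ in this section.

> **Algorithm 1: ScaleAndRound$(\alpha,\lambda,\epsilon)$**
>
> 1. Compute $z$ as in Lemma 1(3).
> 2. Set $y_u=\min\{1,\ z_u\lceil\alpha k_d\rceil/k_d\}$.
> 3. Obtain $\sigma$ from Lemma 2 with $a_{uv}=1-(1-q_{uv})^\lambda$.
> 4. If $\lambda<1$, condition $\sigma$ on the event $\sum_v\big(s_v(S)/\hat s_v(z)\big)^\lambda\le2n$.
> 5. Return $\sigma$.

**Lemma 3.** *Let $\alpha\ge1$, $0<\lambda\le1$ and $\gamma=\min\{1,\alpha/h(\lambda c)\}$. The distribution in step 3 is an $\alpha$-defense, and $\mathbb E\,s_v(S)^\lambda\le\hat s_v(z)^{\lambda\gamma}$ for every voter $v$.*

At $\alpha=h(c)$ and $\lambda=1$, no voter is worse off after rounding. Combining this with Lemma 1 gives our first result.

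**Theorem 1.** *Algorithm 1 with $\alpha=\alpha^*(q)$ and $\lambda=1$ returns an $\alpha^*(q)$-defense $\sigma$ with*
$$\mathcal L(\sigma)\le(1+\epsilon)\,h(p)\,\tau\le(1+\epsilon)\frac e{e-1}\,\tau.$$
*It is deterministic and runs in time polynomial in the input size, $c$ and $1/\epsilon$.*

The logarithmic budget is the extreme case of this theorem. In an arbitrary instance, cap every $q_{uv}$ at $1-\epsilon/n$. This raises each $s_v(S)$ by an amount between $0$ and $\epsilon/n$. Theorem 1 then gives loss at most $(1+\epsilon)h(p)(\tau+\epsilon)$, with budget factor at most $1+\ln(n/\epsilon)$.

## 5 Budgets below the threshold

Once the budget factor drops below $\alpha^*(q)$, the best ratio becomes a power of $n$.

**Theorem 2.** *Fix rational $p\in(0,1]$ and $q\in(0,1)$, and fix $1\le\alpha<\alpha^*(q)$. Unless P = NP, no polynomial-time algorithm always returns an $\alpha$-defense satisfying either of the following guarantees.*

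1. *$\mathcal L(\sigma)=O(n^{\kappa'}\tau)$, where $\alpha>1$ and $\kappa'<\kappa(q,\alpha)$.*
2. *$\mathcal L(\sigma)=O(\tau^{\gamma'}\tau_0^{1-\gamma'})$, where $\alpha/\alpha^*(q)<\gamma'\le1$.*

*This holds even if $(p_{uv},q_{uv})\in\{(0,0),(p,q)\}$ for all $u,v$.*

Since $\kappa(q,\alpha)\to\infty$ as $\alpha\to1$, no polynomial ratio is achievable at the original budget, however small $q$ is.

The theorem rests on a gap result about counting neighbors. For $0<\zeta<\alpha$, define
$$I(\alpha,\zeta)=\alpha-\zeta+\zeta\ln(\zeta/\alpha)>0.$$
A Poisson variable of mean $\alpha L$ is at most $\zeta L$ with probability $e^{-(I+o(1))L}$. So if each of about $e^{IL}$ voters receives a Poisson number of protected channels, we expect some voter to receive only $\zeta L$. The next theorem says that this outcome is hard to avoid, even when a much more even solution exists.

**Theorem 3.** *Fix $\alpha\ge1$ and rationals $0<\zeta<\alpha$ and $0<\delta<1$. There is a polynomial-time reduction from an NP-hard promise problem with the following properties. On an input of length $N$, it produces integers $k_d$ and $L=\Theta(\log N)$, and a channel–voter graph with $n\le e^{(I(\alpha,\zeta)+\delta)L}$ voters, none of them isolated.*

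- *In the YES case, some set of $k_d$ channels contains at least $(1-\delta)L$ neighbors of every voter.*
- *In the NO case, every multiset of at most $\lceil\alpha k_d\rceil$ channels contains at most $(\zeta+\delta)L$ neighbors of some voter, counted with multiplicity.*

Algorithm 1 matches both parts of Theorem 2. For the first part, we control the highest moment $\lambda$ that the budget allows, and we discard the outcomes in which some voter fares very badly.

**Theorem 4.** *Fix $q$ and $1\le\alpha<\alpha^*(q)$, and let $0<\epsilon<1$.*

1. *If $\alpha>1$, Algorithm 1 with $\lambda=c_\alpha/c$ returns an $\alpha$-defense of loss $O(n^{\kappa(q,\alpha)}\tau)$.*
2. *With $\lambda=1$, it returns an $\alpha$-defense of loss at most $\big((1+\epsilon)h(p)\tau\big)^\gamma\,\tau_0^{1-\gamma}$, where $\gamma=\alpha/\alpha^*(q)$.*

For example, take $q=0.2$ and no extra budget. If the optimal defense reduces the damage to a fraction $\tau/\tau_0$ of its undefended level, an efficient defender reduces it to a fraction $O\big((\tau/\tau_0)^{0.896}\big)$.

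Theorem 3 also has a consequence outside the game. In *set multicover*, one must choose as few sets as possible, with repetition allowed, so that each of $n$ elements is covered at least $d$ times.

**Corollary 1.** *Fix rational $b>0$, and let $\alpha_b>1$ solve $\alpha_b-1-\ln\alpha_b=1/b$. Set multicover with $d=\lceil b\ln n\rceil$ is NP-hard to approximate within any constant below $\alpha_b$. Randomized rounding achieves every constant above $\alpha_b$ as $n\to\infty$.*

For large $b$, the threshold is $1+(1+o(1))\sqrt{2/b}$. Chen, Harris, and Srinivasan (2016) work with a parameter $g$ that corresponds to $1/b$, with the largest set size in place of $n$. They prove an upper bound of $1+g+10\ln(1+\sqrt g)$ and a lower bound of $\max\{g,1+g/2\}$. Corollary 1 shows that a square-root term is necessary.

## 6 Preference uncertainty

Steps 2–4 of Algorithm 1 never use $\theta$ or the attacker's parameters. Uncertainty therefore affects only the computation of $z$.

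### Stochastic uncertainty

Here $\theta$ is drawn from a known prior and neither player sees the draw. This is the game of Section 2 with weights $\mathbb E\theta_v$, so all of our results apply as stated.

### Asymmetric uncertainty

Now the attacker sees the draw, and the loss is $\mathbb E_\theta\max_{S_a}\mathbb E_{S_d}f_\theta(S_d,S_a)$. We define $\tau$ and $\tau_0$ from this loss, and we give the attacker a separate vector $x$ for each profile.

**Theorem 5.** *Theorems 1, 2 and 4 hold under asymmetric uncertainty when the prior is listed explicitly. If the prior can only be sampled, the guarantees of Theorems 1 and 4 hold with probability $1-\delta$ and with $\tau+\epsilon$ in place of $\tau$, using*
$$O\Big(\frac{n^2}{\epsilon^2}\Big(m\log\big(2+\tfrac{cnm}{\epsilon}\big)+\log\tfrac1\delta\Big)\Big)$$
*samples.*

### Adversarial uncertainty

Wilder and Vorobeychik treat up to $\ell$ misestimated preferences through an auxiliary game. Each voter gets a private channel with attack probability $1$ and immunization probability $0$. The attacker may use $\ell$ private channels in addition to $k_a$ ordinary ones.

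**Theorem 6.** *Theorems 1, 2 and 4 hold for this auxiliary game, with $p=1$.*

The auxiliary game differs from literally flipping entries of $\theta$. For example, flips cause no loss when all ordinary attack probabilities vanish. We claim no algorithm for the literal version.

**Conclusion:** The extra budget needed to defend an election efficiently is determined by the strength of a single countermeasure. A factor $\frac1q\ln\frac1{1-q}$ gives a small constant ratio for an electorate of any size. Every smaller factor forces a ratio that is at least a power of $n$, and we have determined that power. We have not tried to optimize the constant $h(p)$ above the threshold.

## References

Adibi, A.; Mokhtari, A.; and Hassani, H. 2022. Minimax optimization: The case of convex-submodular. In *AISTATS*. arXiv:2111.01262.

Ageev, A., and Sviridenko, M. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8.

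Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*. arXiv:2010.00970.

Berman, P., and Schnitger, G. 1992. On the complexity of approximating the independent set problem. *Information and Computation* 96.

Boutsidis, C.; Liberty, E.; and Sviridenko, M. 2015. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528.

Chen, A.; Harris, D. G.; and Srinivasan, A. 2016. Partial resampling to approximate covering integer programs. In *SODA*. arXiv:1507.07402.

Dudycz, S.; Manurangsi, P.; Marcinkowski, J.; and Sornat, K. 2020. Tight approximation for proportional approval voting. In *IJCAI*.

Dughmi, S.; Roughgarden, T.; and Yan, Q. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*.

Ezra, T.; Feldman, M.; and Schlesinger, M. 2024. On the (in)approximability of combinatorial contracts. In *ITCS*. arXiv:2311.18425.

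Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Goel, A.; Guha, S.; and Munagala, K. 2010. How to probe for an extreme value. *ACM Transactions on Algorithms* 7.

Koller, D., and Megiddo, N. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics* 7.

Manne, A. S. 1958. A target-assignment problem. *Operations Research* 6.

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *FOCS*.

Raghavan, P., and Thompson, C. D. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7.

Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. In *FOCS*.

Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.

Wilder, B., and Vorobeychik, Y. 2019. Defending elections against malicious spread of misinformation. In *AAAI*. arXiv:1809.05521.

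Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix A: Analysis of the rounding

**Proof of Lemma 2.** Let $G_v(y)=\prod_u(1-a_{uv}y_u)$. First raise coordinates of $y$, staying in the cube, until their sum is $\lceil\sum_uy_u\rceil$. This does not increase any $G_v$.

A nonintegral point with integer sum has two fractional coordinates $i,j$. Consider the maximal segment of the cube through this point in direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Both endpoints have the same sum and fewer fractional coordinates. Along the segment, $G_v$ is a nonnegative multiple of a quadratic with leading coefficient $-a_{iv}a_{jv}\le0$, so it is concave. Replacing the point by the distribution on the two endpoints with the same mean therefore does not increase the expectation of any $G_v$.

Maintain a distribution on at most $n+1$ points. In each round, split every nonintegral point in this way, obtaining points $y^1,y^2,\dots$. The system
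$$\pi\ge0,\qquad\sum_j\pi_j=1,\qquad\sum_j\pi_jG_v(y^j)\le G_v(y)\quad\text{for all }v$$
is then feasible. Compute a basic feasible solution, which has at most $n+1$ nonzero entries. After at most $m$ rounds, all points are integral. Their coordinates keep the common denominator of $y$ throughout, so every linear program has polynomial size. ∎

**Proof of Lemma 3.** We have $\sum_uy_u\le\lceil\alpha k_d\rceil$, which gives the size bound. Fix $u,v$ and write $a_{uv}=1-e^{-t}$, where $0\le t\le\lambda c$. We claim that
$$1-a_{uv}y_u\le e^{-t\gamma z_u}.$$
If $y_u=1$, this follows from $\gamma z_u\le1$. Otherwise $y_u\ge\alpha z_u$, and
$$\alpha a_{uv}=\frac{\alpha t}{h(t)}\ge\frac{\alpha t}{h(\lambda c)}\ge\gamma t,$$
so the claim follows from $1-x\le e^{-x}$.

Since $e^{-t}=(1-q_{uv})^\lambda$, multiplying over $u$ gives $\prod_u(1-a_{uv}y_u)\le\hat s_v(z)^{\lambda\gamma}$. Finally, $\prod_{u\in S}(1-a_{uv})=s_v(S)^\lambda$, so Lemma 2 completes the proof. ∎

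## Appendix B: The fractional game

**Proof of Lemma 1.**

*Part 1.* Let $\sigma^*$ be an optimal $1$-defense, and let $z\in\mathcal Z$ be its vector of marginals. By Jensen's inequality,
$$\mathbb E_{\sigma^*}s_v(S_d)\ge\exp\big(\mathbb E_{\sigma^*}\ln s_v(S_d)\big)=\hat s_v(z).$$
For rational $x\in\mathcal X$, Lemma 2 gives a random set $S_a$ of size at most $k_a$ with
$$\mathbb E\,r_v(S_a)\ge1-\prod_u(1-p_{uv}x_u)\ge\hat r_v(x).$$
Drawing $S_d$ and $S_a$ independently, we obtain $H(z,x)\le\mathbb Ef(S_d,S_a)\le\tau$. By continuity this holds for all $x\in\mathcal X$.

*Part 2.* Let $p_1,\dots,p_j$ be the probabilities with which the channels of $S_a$ sway $v$. We have $p_i\le h(p)(1-e^{-p_i})$ and $1-p_i\le e^{-p_i}$. Hence
$$r_v(S_a)=\sum_ip_i\prod_{i'<i}(1-p_{i'})\le h(p)\sum_i(1-e^{-p_i})\prod_{i'<i}e^{-p_{i'}}=h(p)\,\hat r_v(\mathbf 1_{S_a}).$$
Multiply by $\theta_v\hat s_v(z)$ and sum over $v$.

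*Part 3.* Assume that some $\theta_vp_{uv}$ is positive, since otherwise $\Phi=0$. We use the standard bound for projected gradient steps (Zinkevich 2003). On a compact convex set of diameter at most $\Delta$, for any vectors $g_t$ of norm at most $G$, steps of size $\Delta/(G\sqrt T)$ ensure that
$$\frac1T\sum_{t=1}^T\langle g_t,z_t-z\rangle\le\frac{\Delta G}{\sqrt T}\qquad\text{for all feasible }z.$$
Both $\mathcal X$ and $\mathcal Z$ have diameter at most $\sqrt m$. Assume $\epsilon<1$ and put $\epsilon'=\epsilon/5$.

For fixed $z$, let $\beta=\max_u\sum_v\theta_v\hat s_v(z)p_{uv}$. The concave function $H(z,\cdot)$ has partial derivatives in $[0,\beta]$. Attacking the best single channel shows that $\Phi(z)\ge(1-1/e)\beta$. So $O(m^2/\epsilon^2)$ steps of gradient ascent find an $x$ with $H(z,x)\ge e^{-\epsilon'}\Phi(z)$.

Now run gradient descent on $\mathcal Z$. At $z_t$, compute such an $x_t$ and let $g_t$ be the gradient of $\ln H(\cdot,x_t)$. This function is the logarithm of a nonnegative combination of exponentials of linear forms. It is therefore convex, and its partial derivatives lie in $[-c,0]$. For every $z\in\mathcal Z$,
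$$\ln\Phi(z_t)-\epsilon'\le\ln H(z_t,x_t)\le\ln H(z,x_t)+\langle g_t,z_t-z\rangle\le\ln\Phi(z)+\langle g_t,z_t-z\rangle.$$
The function $\ln\Phi$ is convex, being a maximum of convex functions. So the average $\bar z$ of the iterates satisfies
$$\ln\Phi(\bar z)\le\ln\min_{\mathcal Z}\Phi+\epsilon'+cm/\sqrt T.$$
Taking $T=\lceil(cm/\epsilon')^2\rceil$ gives the factor $e^{2\epsilon'}<1+\epsilon$. ∎

Here and in Algorithm 1, exponentials and logarithms are evaluated to polynomially many bits. The resulting errors are absorbed by the slack in the last inequality and by the constant in Theorem 4(1).

## Appendix C: Approximation guarantees

By Lemma 1, the point $z$ computed in step 1 satisfies
$$\sum_v\theta_v\,\hat s_v(z)\,r_v(S_a)\le(1+\epsilon)h(p)\tau\qquad\text{whenever }|S_a|\le k_a.\tag{1}$$

**Proof of Theorem 1.** Lemma 3 applies with $\lambda=\gamma=1$ and gives $\mathbb Es_v(S)\le\hat s_v(z)$. Substitute this into (1). Also $h(p)\le h(1)=\frac e{e-1}$. ∎

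**Proof of Theorem 4.**

*Part 1.* We have $h(\lambda c)=\alpha$ and $1/\lambda=1+\kappa$. Let $Y_v=(s_v(S)/\hat s_v(z))^\lambda$. Lemma 3 gives $\mathbb EY_v\le1$. By Markov's inequality, the event $\mathcal E=\{\sum_vY_v\le2n\}$ has probability at least $1/2$. On this event,
$$s_v(S)/\hat s_v(z)=Y_v^{1+\kappa}\le(2n)^\kappa Y_v.$$
Thus $\mathbb E[s_v(S)\mid\mathcal E]\le2(2n)^\kappa\hat s_v(z)$ for every $v$. By (1), the loss is at most $2(2n)^\kappa(1+\epsilon)h(p)\tau$.

*Part 2.* Lemma 3 gives $\mathbb Es_v(S)\le\hat s_v(z)^\gamma$. By Hölder's inequality,
$$\sum_v\theta_vr_v(S_a)\hat s_v(z)^\gamma\le\Big(\sum_v\theta_vr_v(S_a)\hat s_v(z)\Big)^\gamma\Big(\sum_v\theta_vr_v(S_a)\Big)^{1-\gamma}.$$
The first sum on the right is bounded by (1), and the second by $\tau_0$. ∎

## Appendix D: Hardness results

We use one external hardness result.

**Proposition** (Ezra, Feldman, and Schlesinger 2024, Proposition 3.2, extending Feige 1998). *Fix $M>1$ and $0<\xi<1/e$. Given an integer $k$ and a family $\mathcal F$ of subsets of a universe $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.*

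- *YES: some $k$ members of $\mathcal F$ cover $U$.*
- *NO: for every $\beta\le M$, any $\beta k$ members leave at least a fraction $e^{-\beta}-\xi$ of $U$ uncovered.*

We take $M=\ln(1/\xi)$. The NO condition then holds for all $\beta$, because it is vacuous for $\beta>M$. We may assume that $\mathcal F$ covers $U$, since otherwise the answer is evidently NO.

The first step strengthens the NO condition to a bound on a generating function. We use the convention $0^0=1$.

**Lemma 4.** *In the NO case, take any multiset of $\beta k$ members of $\mathcal F$, and let $X(w)$ count those containing $w$. For uniform $w\in U$ and every $t\in[0,1]$,*
$$\mathbb E_w\,t^{X(w)}\ge e^{-\beta(1-t)}-\xi.$$

*Proof.* Keep each member of the multiset independently with probability $1-t$, and let $Z$ be the number kept. The expected fraction left uncovered by the kept members is exactly $\mathbb E_wt^{X(w)}$. By the NO condition, it is at least $\mathbb Ee^{-Z/k}-\xi$. Since $\mathbb EZ=(1-t)\beta k$, Jensen's inequality gives the claim. ∎

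### Parameters

Fix $\alpha,\zeta,\delta$ as in Theorem 3, and write $I=I(\alpha,\zeta)$. Set $\eta=\delta/4$, and choose a rational $\xi>0$ with $5\xi e^\alpha\le1-e^{-\eta}$. Define the constants
$$J=\lceil\alpha/\xi\rceil,\quad K=\lceil(J+1)/\xi^2\rceil,\quad A=e^{\alpha+1},\quad\pi=\frac{\delta}{\zeta+\delta},\quad B=\Big\lceil\frac{4A}{\pi\delta}\Big\rceil.$$
For a coverage instance of length $N\ge|U|$, put
$$L=\lceil K/\eta\rceil\,\lceil\log_2N\rceil,\qquad R=BL.$$
By padding the input, we may assume that $L$ exceeds any given constant. In particular, we assume $1/R\le\xi$.

Let $\Omega=[R]\times[K]$ be a grid of *cells* with $R$ rows, and let $\mathbb E_\Omega$ denote the uniform average over cells. A *pattern* is a multiset of $L$ cells that meets at least $(1-\delta)L$ rows. An *array* is a function $X:\Omega\to\mathbb Z_{\ge0}$. A pattern is *light* for $X$ if the sum of $X$ over its cells, with multiplicity, is at most $(\zeta+\delta)L$.

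For each $t\in\{0,1/J,\dots,1\}$, fix a rational number
$$g_t\in\big[e^{-\alpha(1-t)}-4\xi,\ e^{-\alpha(1-t)}-3\xi\big].$$
Call an array *admissible* if $\mathbb E_\Omega X\le\lceil4\alpha\rceil$ and $\mathbb E_\Omega t^X\ge g_t$ at each of these $J+1$ points.

On $[0,1]$, the function $\mathbb E_\Omega t^X$ is nondecreasing and $e^{-\alpha(1-t)}$ is $\alpha$-Lipschitz. So every admissible array satisfies
$$\mathbb E_\Omega t^X\ge e^{-\alpha(1-t)}-5\xi\ge e^{-\eta-\alpha(1-t)}\qquad\text{for all }t\in[0,1].\tag{2}$$

### A small family of patterns

**Lemma 5.** *For every admissible $X$, a sequence of $L$ independent uniform cells forms a light pattern for $X$ with probability at least $\pi_0=\frac\pi2e^{-(I+2\eta)L}$.*

*Proof.* For $\mu\ge0$, let $\phi(\mu)=\mu\zeta+\ln\mathbb E_\Omega e^{-\mu X}$. By (2),
$$\phi(\mu)\ge\mu\zeta-\alpha(1-e^{-\mu})-\eta\ge-I-\eta,$$
where the middle expression is minimized at $e^{-\mu}=\zeta/\alpha$. That expression tends to infinity with $\mu$, so $\phi$ attains its minimum on $[0,\infty)$. From now on, let $\mu$ be a minimizer.

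Let $Q$ be the distribution on $\Omega$ whose density with respect to the uniform distribution is
$$\rho=\frac{e^{-\mu X}}{\mathbb E_\Omega e^{-\mu X}}.$$
By (2), we have $0<\rho\le A$. The derivative $\phi'(\mu)=\zeta-\mathbb E_QX$ is nonnegative, and it vanishes if $\mu>0$. Therefore
$$\mathbb E_QX\le\zeta,\qquad\mathbb E_Q\ln\rho=-\phi(\mu)\le I+\eta.$$
Moreover, $\mathbb E_Q(\ln\rho)^2=\mathbb E_\Omega\,\rho(\ln\rho)^2$ is at most the constant $A'=\sup_{0<x\le A}x(\ln x)^2$.

Draw $L$ cells independently from $Q$, and consider three ways to fail.

- *The sum of $X$ exceeds $(\zeta+\delta)L$.* By Markov's inequality, this has probability at most $\zeta/(\zeta+\delta)=1-\pi$.
- *More than $\delta L$ draws land in a previously visited row.* Each row has $Q$-probability at most $A/R$, so each draw does this with probability at most $LA/R=A/B$. By Markov's inequality, this failure has probability at most $A/(B\delta)\le\pi/4$.
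- *The sum of $\ln\rho$ exceeds $(I+2\eta)L$.* By Chebyshev's inequality, this has probability at most $A'/(\eta^2L)$, which is at most $\pi/4$ for large $L$.

With probability at least $\pi/2$, none of these occurs. Every such sequence forms a light pattern. Its probability under uniform draws equals its probability under $Q$ divided by the product of its values of $\rho$, and this product is at most $e^{(I+2\eta)L}$. ∎

**Lemma 6.** *In time $2^{O(L)}$, one can construct a nonempty set $\mathcal W$ of at most $e^{(I+3\eta)L}$ patterns that contains a light pattern for every admissible array.*

*Proof.* The entries of an admissible array sum to at most $\lceil4\alpha\rceil|\Omega|$. So there are at most $2^{(1+\lceil4\alpha\rceil)|\Omega|}$ admissible arrays, and the zero array is one of them. There are at most $2^{|\Omega|+L}$ patterns. Since $|\Omega|=BKL$, both collections can be listed in time $2^{O(L)}$.

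By Lemma 5 and averaging, for any nonempty collection of admissible arrays, some pattern is light for at least a fraction $\pi_0$ of them. Repeatedly select the pattern that is light for the most remaining arrays, and remove those arrays. This process ends after $O(L/\pi_0)$ selections, which is at most $e^{(I+3\eta)L}$ for large $L$. ∎

### The reduction

**Proof of Theorem 3.** The channels are the pairs $(j,F)\in[R]\times\mathcal F$, and $k_d=Rk$. The voters are the tuples $(w_1,\dots,w_K;P)\in U^K\times\mathcal W$. Such a voter is adjacent to $(j,F)$ if $P$ contains a cell $(j,i)$ with $w_i\in F$.

No voter is isolated, because $\mathcal F$ covers $U$. Since $|U|^K\le e^{\eta L}$, we have $n\le e^{(I+4\eta)L}=e^{(I+\delta)L}$. Since $L=O(\log N)$, the construction takes polynomial time.

*YES case.* Select a cover of $U$ by $k$ sets in every row. A voter then has a selected neighbor in each row that her pattern meets. There are at least $(1-\delta)L$ such rows.

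*NO case.* Fix a multiset of at most $\lceil\alpha Rk\rceil$ channels. Suppose that $\beta_jk$ of them lie in row $j$, and let $X_j(w)$ count those whose set contains $w$. The average $\bar\beta$ of the $\beta_j$ is at most $\alpha+1/R\le\alpha+\xi$. Define
$$Z_t(w)=\frac1R\sum_jt^{X_j(w)}\in[0,1].$$
By Lemma 4 and Jensen's inequality,
$$\mathbb E_wZ_t(w)\ge e^{-\bar\beta(1-t)}-\xi\ge e^{-\alpha(1-t)}-2\xi.$$

Draw $w_1,\dots,w_K$ independently and uniformly from $U$, and form the array $X(j,i)=X_j(w_i)$. Then $\mathbb E_\Omega t^X=\frac1K\sum_iZ_t(w_i)$. By Chebyshev's inequality, this falls more than $\xi$ below its mean with probability at most $1/(4K\xi^2)$. So with probability at least $3/4$, all $J+1$ inequalities $\mathbb E_\Omega t^X\ge g_t$ hold.

Every member of $\mathcal F$ has size $|U|/k$, so $\mathbb E_\Omega X$ has mean $\bar\beta\le2\alpha$. It exceeds $4\alpha$ with probability at most $1/2$. Hence some choice of $w_1,\dots,w_K$ makes $X$ admissible.

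For that choice, let $P\in\mathcal W$ be light for $X$. Every selected neighbor of the voter $(w_1,\dots,w_K;P)$ is counted by $X$ in some cell of $P$. She therefore has at most $(\zeta+\delta)L$ selected neighbors. ∎

**Proof of Theorem 2.** Take the graph of Theorem 3, with $\zeta$ and $\delta$ to be chosen below. Give every edge the probabilities $p$ and $q$, and set all $\theta_v=1$. As in the reduction of Wilder and Vorobeychik, set $k_a=m$.

Attacking every channel is always a best response, so the loss of a listed distribution is computable in polynomial time. This attack reaches each voter with probability between $p$ and $1$. Consequently,
$$\text{YES: }\ \tau\le ne^{-c(1-\delta)L},\qquad\quad\text{NO: every $\alpha$-defense has loss at least }pe^{-c(\zeta+\delta)L}.$$
It suffices to show that, in the YES case, the hypothetical algorithm returns a loss smaller than the NO bound by a factor $e^{\Omega(L)}$. Evaluating its output then distinguishes the two cases.

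*Part 1.* We may assume $\kappa'\ge0$. The returned loss in the YES case is $O(n^{1+\kappa'}e^{-c(1-\delta)L})$. So we need
$$(1+\kappa')\big(I(\alpha,\zeta)+\delta\big)-c(1-\delta)<-c(\zeta+\delta).\tag{3}$$
Consider $\zeta=\alpha e^{-c_\alpha}$. Since $h(c_\alpha)=\alpha$, we have $\alpha-\zeta=c_\alpha$, and hence $I=c_\alpha(1-\zeta)$. It follows that $(1+\kappa)I=c(1-\zeta)$. As $I>0$ and $\kappa'<\kappa$, inequality (3) holds strictly at $\delta=0$. By continuity, it holds for a nearby rational $\zeta$ and a small rational $\delta>0$.

*Part 2.* Since $\tau_0\le n$, the returned loss in the YES case is $O(ne^{-c\gamma'(1-\delta)L})$. So we need
$$I(\alpha,\zeta)+\delta-c\gamma'(1-\delta)<-c(\zeta+\delta).$$
At $\zeta=\alpha(1-q)$ we have $I+c\zeta=\alpha q$. This is less than $c\gamma'$, because $\gamma'>\alpha/\alpha^*(q)=\alpha q/c$. The inequality thus holds strictly at $\delta=0$, and continuity again completes the proof. ∎

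**Remark.** The threshold does not depend on losses being smaller than one voter. Fix $\epsilon>0$, and in the instances of Part 1 replace each voter by $2^{\Lambda L}$ copies. Both bounds are multiplied by the same factor. For a large constant $\Lambda$, the NO bound exceeds $n^{1-\epsilon/2}$ for the new value of $n$, while the gap is still $e^{\Omega(L)}=n^{\Omega(1)}$. So below $\alpha^*(q)$, a ratio of $n^{\Omega(1)}$ is unavoidable even if an additive error of $n^{1-\epsilon}$ is allowed.

**Proof of Corollary 1.** Let $1<\alpha<\alpha_b$, so that $I(\alpha,1)=\alpha-1-\ln\alpha<1/b$. Choose a small rational $\delta$ such that $\zeta=1-4\delta$ is positive and satisfies $I(\alpha,\zeta)+\delta<(1-2\delta)/b$. Apply Theorem 3, viewing voters as elements and channels as sets. Duplicate elements until $\ln n=(1-2\delta)L/b+O(1)$.

For large $L$, the demand $d=\lceil b\ln n\rceil$ lies strictly between $(1-3\delta)L$ and $(1-\delta)L$. So $k_d$ sets suffice in the YES case, while more than $\alpha k_d$ are needed in the NO case.

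For the upper bound, let $\alpha>\alpha_b$ and let $z$ be an optimal fractional multicover. Take an independent Poisson number of copies of each set $u$, with mean $\alpha z_u$. By the Chernoff bound, a given element is covered fewer than $d$ times with probability at most $e^{-I(\alpha,1)d}=o(1/n)$. The total number of sets is Poisson with mean $\alpha\sum_uz_u\ge\alpha d\to\infty$. It is therefore $(\alpha+o(1))\sum_uz_u$ with high probability. ∎

## Appendix E: Preference uncertainty

Both models contain the original game, through a prior with one profile or through $\ell=0$. The lower bounds therefore carry over, and it remains to check the algorithms.

**Proof of Theorem 5.** Write $H_\theta$ and $\Phi_\theta$ for the functions of Section 4 under profile $\theta$, and put $\Phi=\mathbb E_\theta\Phi_\theta$.

Let $z$ be the marginals of an optimal defense. The proof of Lemma 1(1) bounds each $\Phi_\theta(z)$ by the loss of that defense under $\theta$. Hence $\min\Phi\le\tau$. Lemma 1(2) holds for each $\theta$ separately.

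For an explicit prior, run the proof of Lemma 1(3) with one vector $x^\theta$ per profile. The inner maximization splits over the profiles. The function $\ln\mathbb E_\theta H_\theta(\cdot,x^\theta)$ is still convex, with partial derivatives in $[-c,0]$. So we again find $z$ with $\Phi(z)\le(1+\epsilon)\min\Phi$.

The bounds on $\mathbb Es_v(S)$ in Appendix C hold voter by voter, so we may apply them under each profile and average. For Theorem 4(2), the averaging uses Hölder's inequality once more, over $\theta$.

For a sampled prior, note that each $\Phi_\theta$ takes values in $[0,n]$ and is $cn$-Lipschitz in the $\ell_1$ norm. Rounding $z$ down to a grid of mesh $1/\lceil8cnm/\epsilon\rceil$ changes it by at most $\epsilon/8$. With the stated number of samples, Hoeffding's inequality and a union bound show that, with probability $1-\delta$, the empirical average is within $\epsilon/4$ of $\Phi$ at every grid point. It is then within $\epsilon/2$ throughout $\mathcal Z$. Solving the empirical problem gives
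$$\Phi(z)\le(1+\epsilon)(\tau+\epsilon/2)+\epsilon/2\le(1+\epsilon)(\tau+\epsilon),$$
and the rounding analysis is unchanged. ∎

**Proof of Theorem 6.** Assume $\ell\ge1$. Replace $\mathcal X$ by the product of the two budget polytopes, one for ordinary channels and one for private channels. In Lemma 1(1), apply Lemma 2 to the two blocks independently. This respects both budgets, and the two product bounds multiply.

Parts 2 and 3 of Lemma 1 need only that $\mathcal X$ is a convex subset of the cube, admits efficient projection, and contains the indicator vectors of all feasible attacks, including single channels. These properties still hold. Appendices A and C then apply without change. ∎
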